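# Quantum feedback for state preparation with a single control of unknown calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback can steer a qubit whose $J_z$ is monitored into an $x$ eigenstate, but in the standard protocols a fractional calibration error $\delta$ leaves a preparation error of order $\delta^2$. We ask how small the worst-case error can be made when the controller knows only that $|\delta|\le\Delta\le1/2$. We assume an efficient measurement of fixed rate $\gamma$ that is never switched off, no loop delay, and one control axis, about which instantaneous rotations are allowed. All the controls then commute, yet the measurement backaction can be used to compensate the miscalibration. A periodic Markovian protocol lowers the error floor to $O(\delta^4)$ and approaches it with any prescribed speed-up below two. Under a sufficiently large fixed bound on the control strength, the optimal error at time $T$ is of order $(\Delta^{-2}+\gamma T)^{-2}$ once $\gamma T$ exceeds a constant times $\ln(1/\Delta)$. With unbounded strength, a $z$ eigenstate as input and fixed $T\ge1/(2\gamma)$, the optimal error is of order exactly $\Delta^{24/5}$. Finally, for any $\Delta>0$, no protocol has a worst-case error that decays at an asymptotic rate above $\gamma$, half the ideal rate.

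## 1. Motivation

A feedback loop that cancels measurement backaction must know how hard it is pushing. If its gain is slightly wrong, a fraction of every kick survives and the state never settles. In this article we study how much of this loss is unavoidable, in the simplest setting where it arises.

A qubit under efficient continuous measurement of $J_z$ obeys [1]

$$
d\rho=2\gamma\,\mathcal D[J_z]\rho\,dt+\sqrt{2\gamma}\,\mathcal H[J_z]\rho\,dW,\qquad dR=\sqrt{2\gamma}\,z\,dt+dW. \tag{1}
$$

Here $(x,y,z)$ is the Bloch vector, $R$ is the integrated record and $W$ is a Wiener process. For Hermitian $A$ the superoperators are $\mathcal D[A]\rho=A\rho A-\frac12\{A^2,\rho\}$ and $\mathcal H[A]\rho=\{A,\rho\}-2\,\mathrm{Tr}[A\rho]\rho$. In rapid state preparation (RSP) one rotates the qubit about the $y$ axis, in response to the record, so as to maximize $\langle x(T)\rangle$ at a given time $T$.

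From the maximally mixed state, measurement followed by one conditional rotation gives an error $1-\langle x\rangle$ that decays at rate $\gamma$. The protocol of Jacobs [2], which Wiseman and Bouten proved optimal [3], doubles this rate. A decay rate $S\gamma$ is called a speed-up of $S$. Combes and Wiseman [4] examined how several imperfections affect RSP. They found that multiplying the feedback Hamiltonian by $1+\delta$ makes the error saturate at about $\delta^2/2$. For inefficiency and delay they went on to design compensating controls. For miscalibration they did not, and the problem there is of a different kind, because a known $\delta$ could simply be divided out. **What is the best protocol when $\delta$ is unknown?**

Later work on optimal purification treats inefficiency and decoherence with known parameters [5–7]. In particular, Liu *et al.* [7] showed that any detection loss removes the asymptotic advantage of feedback for the mean impurity of a qubit. Stabilization that tolerates parameter errors is known for eigenstates of the measured observable [8], where the backaction vanishes at the target. Feedback has also been used to recalibrate gates between runs [9]. The usual remedy for an unknown amplitude error is a composite pulse [10], which can cancel it to any order [11]. That remedy needs two noncommuting controls, whereas any sequence of rotations about one axis is just a single miscalibrated rotation. We know of no earlier protocol that improves on the order $\delta^2$ in this model, and of no lower bound.

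We show that the backaction can play the part of the second control. The same backaction also limits how well the target can be held up to a deadline, and this leads to matching lower bounds. Throughout, $\delta$ is constant with $|\delta|\le\Delta\le1/2$, the measurement is efficient and always on, and the only controls are undelayed, possibly instantaneous, rotations about $y$. Under these assumptions we prove the following.

- Markovian feedback with periodic pulses reaches a floor $O(\delta^4)$, with any speed-up $S<2$ on the way.
- Under a sufficiently large fixed bound on the control strength, and for $\gamma T\ge44\ln(1/\Delta)$, the optimal worst-case error is of order $(\Delta^{-2}+\gamma T)^{-2}$.
- With unbounded strength, a $z$ eigenstate as input and fixed $T\ge1/(2\gamma)$, it is of order $\Delta^{24/5}$.
- With unbounded strength and fixed $\Delta>0$, it decays exponentially in $T$, but with asymptotic speed-up at most one.

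The lower bounds cover protocols that learn $\delta$ from the record while they run.

Section 2 sets up the problem. Section 3 presents the Markovian protocol, and Sec. 4 uses it to build protocols with general feedback. Section 5 proves the lower bounds. Section 6 compares the results and Sec. 7 discusses their scope.

## 2. State preparation with an unknown calibration

From now on we measure time in units such that $2\gamma=1$, so that a speed-up $S$ means decay as $e^{-ST/2}$. The letters $c$ and $C$ denote positive numerical constants that may change from line to line. Any dependence on a parameter is shown by a subscript.

A *protocol* specifies the total angle $\phi(t)$ commanded up to and including time $t$. It may be any progressively measurable function of the record and of an independent random seed. The rotation actually performed is

$$
U=e^{-ik\phi J_y},\qquad k=1+\delta .
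$$

A jump $\varphi$ of $\phi$ is called a *pulse*. Pulses are allowed at $t=0$ and $t=T$.

We use linear trajectories [1], which let us compare different values of $k$ on the same record. Let $Q$ be the ostensible distribution, under which $R$ is a Wiener process. For a pure initial state the unnormalized state is $\psi=U\check\psi$, where

$$
d\check\psi=\left(-\tfrac18\,dt+U^\dagger J_zU\,dR\right)\check\psi . \tag{2}
$$

All stochastic equations are in Itô form. The actual distribution of the record has density $\mathcal N=|\psi|^2$ with respect to $Q$, and $\langle\cdot\rangle$ denotes the actual average.

We always take the initial state to lie in the $xz$ plane, as the maximally mixed state does. For a given protocol $\langle x(T)\rangle$ is linear in the initial state, so it is enough to follow pure states in that plane. Then $\psi$ is real, $(x,z)=(\cos\theta,\sin\theta)$, and Eq. (2) becomes

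$$
d(\theta+k\phi)=\cos\theta\,dR-\tfrac14\sin2\theta\,dt,\qquad d\mathcal N=\mathcal N\sin\theta\,dR . \tag{3}
$$

Under the actual distribution $dR=\sin\theta\,dt+dW$. The error, which is twice the infidelity, is

$$
\epsilon(k)=1-\langle x(T)\rangle=\mathsf E_Q\big[\mathcal N(T)\,(1-\cos\theta(T))\big]. \tag{4}
$$

We say that a protocol has *strength at most $K$* if $\phi(t)=\int_0^tb\,dR+A(t)$, where $|b|\le K$ and $A$ has total variation at most $K$, pulses included, on every closed time interval of unit length. Both $b$ and the right-continuous process $A$ may depend on the past. The quantities of interest are

$$
\mathcal E=\inf_{\text{all protocols}}\ \sup_{|\delta|\le\Delta}\epsilon(1+\delta),\qquad
\mathcal E_K=\inf_{\text{strength}\,\le K}\ \sup_{|\delta|\le\Delta}\epsilon(1+\delta).
$$

A protocol is *Markovian* if $d\phi=a(t)\,dt+b(t)\,dR$ between pulses, with $a$, $b$ and the pulses all fixed in advance. The averaged Bloch components then obey the Wiseman–Milburn equations

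$$
\dot x=-\tfrac12(1+k^2b^2)x+kb+kaz,\qquad \dot z=-\tfrac12k^2b^2z-kax . \tag{5}
$$

Two protocols from Ref. [4] serve as benchmarks. From the maximally mixed state, measurement followed by one conditional pulse $\pm\pi/2$ gives $\langle x\rangle=\mathrm{erf}(\sqrt{T/2})\cos(\pi\delta/2)$. Constant feedback, with $a=0$ and $b=1$, gives

$$
\langle x(T)\rangle=\frac{2k}{1+k^2}\left(1-e^{-(1+k^2)T/2}\right). \tag{6}
$$

Both have a floor of order $\delta^2$.

## 3. Markovian feedback with a fourth-order error

Suppose that we store the target state at a nominal angle $\Theta$, by rotating it there and later rotating it back. The two rotation errors cancel. While it is stored, the state sits at the angle $k\Theta$ and receives a backaction $\cos(k\Theta)\,dR$. The feedback that would hold a calibrated qubit at $\Theta$ has gain $\cos\Theta$ (see Ref. [12], and Ref. [13] for the analogue in fluorescence). It therefore supplies a correction $k\cos\Theta\,dR$. The backaction and the correction agree to first order in $\delta$ when $\Theta$ is a root of

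$$
\theta_*+\cot\theta_*=0 . \tag{7}
$$

There is one root in each interval $((m-\frac12)\pi,m\pi)$ with $m\ge1$, and the smallest is $\theta_*\approx2.798$. A first-order drift remains, which we remove by visiting $\theta_*$ and $-\theta_*$ in turn.

### 3.1. The cycle

As in the design of composite pulses, we track a nominal angle $\Theta$ together with its sensitivity $s$ to $\delta$. A pulse $\varphi$ subtracts $\varphi$ from both. It therefore connects any two pairs $(\Theta,s)$ that have the same value of $\Theta-s$. Between pulses we apply

$$
d\phi=\cos\Theta\,(dR-\sin\Theta\,dt),\qquad \dot\Theta=\tfrac14\sin2\Theta,\qquad s=-\cot\Theta , \tag{8}
$$

so that $\dot s=-s/2$ and $\Theta-s=\Theta+\cot\Theta$.

Fix a positive root $\theta_*$. On its interval the odd function $\Theta+\cot\Theta$ decreases from $(m-\frac12)\pi$ to $-\infty$. Choose $\theta'<\theta_*<\theta''$ in this interval at which the function takes opposite values. Starting from $(\Theta,s)=(0,0)$, one cycle is

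$$
\Theta:\quad 0\ \xrightarrow{\text{pulse}}\ \theta_*\ \xrightarrow{(8)}\ \theta'\ \xrightarrow{\text{pulse}}\ -\theta''\ \xrightarrow{(8)}\ -\theta_*\ \xrightarrow{\text{pulse}}\ 0 .
$$

Each pulse preserves $\Theta-s$, so the cycle ends at $(0,0)$. Its period is $p=2\ln(\cot\theta''/\cot\theta')$, which takes every positive value as $\theta'$ varies. On both legs $e^{-p/2}\le|s|/\theta_*\le e^{p/2}$, and hence

$$
\cos^2\Theta=\frac{s^2}{1+s^2}\ge\frac{\theta_*^2}{e^p+\theta_*^2}. \tag{9}
$$

### 3.2. The error

Let $\chi=\Theta+\delta s$, and put $V=\langle1-\cos(\theta-\chi)\rangle$ and $Z=\langle\sin(\theta-\chi)\rangle$. A pulse shifts $\theta$ and $\chi$ by exactly the same amount, so $V$ and $Z$ are continuous. At the end of each cycle $\chi=0$ and $V$ is the error. Between pulses, Eqs. (5) and (8) give

$$
\dot V=-\Gamma V+\tfrac12\mu^2-\nu Z , \tag{10}
$$

where

$$
\begin{aligned}
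\Gamma&=\tfrac12\left(k^2\cos^2\Theta+\cos^2\chi\right),\\
\mu&=k\cos\Theta-\cos\chi=\cos\Theta-\delta s\sin\Theta-\cos\chi,\\
\nu&=\dot\chi-\tfrac k2\sin2\Theta+\tfrac14\sin2\chi=\tfrac14\left(\sin2\chi-\sin2\Theta-2\delta s\cos2\Theta\right).
\end{aligned}
$$

The last forms of $\mu$ and $\nu$ use $s=-\cot\Theta$. They are Taylor remainders, so $|\mu|,|\nu|\le\frac12s^2\delta^2$. Also $Z^2\le1-(1-V)^2\le2V$. For any $\varepsilon>0$ we therefore have

$$
\dot V\le-(\Gamma-\varepsilon)V+\tfrac18(1+\varepsilon^{-1})\,s^4\delta^4 . \tag{11}
$$

Take the smallest root and $p\le1$. Then Eq. (9) and $k\ge1/2$ give $\Gamma\ge1/11$. With $\varepsilon=1/22$, any whole number of cycles of total duration $t$ yields

$$
V(t)\le e^{-t/22}\,V(0)+C\delta^4\min(t,1). \tag{12}
$$

We use this form in Sec. 4.

To obtain speed instead, let $S<2$ and choose a root with $2\theta_*^2/(1+\theta_*^2)>S$. For small enough $p$, $\varepsilon$ and $|\delta|$ we have $\Gamma-\varepsilon\ge S/2$ in Eq. (11). Larger values of $|\delta|$ are covered by enlarging the constant below, since $V\le2$.

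**Result 1.** *For each $0<S<2$ there is a periodic Markovian protocol of finite strength, independent of $\delta$, such that for all $|\delta|\le1/2$ and every multiple $T$ of the period,*

$$
1-\langle x(T)\rangle\le(1-x(0))\,e^{-ST/2}+C_S\,\delta^4 . \tag{13}
$$

### 3.3. Short periods

Let $p\to0$ at fixed $T$. Then $(\Theta,\chi)\to\pm(\theta_*,k\theta_*)$ on the two legs, and the ratio of their durations tends to one. The coefficients $\Gamma$ and $\mu$ are even under the change of sign, while $\nu$ is odd. Since $Z$ has a bounded derivative, the last term of Eq. (10) averages to zero. From the maximally mixed state we obtain

$$
\langle x(T)\rangle\to\frac{2\alpha}{1+\alpha^2}\left(1-e^{-\Gamma T}\right),\qquad
\alpha=\frac{k\cos\theta_*}{\cos k\theta_*}=1+\tfrac12\theta_*^2\delta^2+O(\delta^3). \tag{14}
$$

This has the form of Eq. (6), with an effective gain that is stationary at $\delta=0$.

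For the smallest root the floor is $\theta_*^4\delta^4/8\approx7.7\,\delta^4$ to leading order, and the speed-up at $\delta=0$ is $2\cos^2\theta_*\approx1.77$. A 5% calibration error leaves a floor of about $5\times10^{-5}$, compared with about $1.2\times10^{-3}$ from Eq. (6).

## 4. State preparation with general feedback

A controller that processes the record can improve on the cycle in two ways. It can estimate $k$, and it can wait for a favourable record before acting.

### 4.1. Self-calibration

Define a *trial* as follows. Measure for unit time without control, apply a pulse $\varphi$, and measure for another unit of time. Let $Y$ be the product of the signs of the two increments of $R$.

An increment $r$ has Kraus operator $\mathrm{diag}\big(\sqrt{G(r-1)},\sqrt{G(r+1)}\big)$, where $G$ is the standard normal density. The product $G(r-1)G(r+1)$ is even in $r$. Weighting by $\mathrm{sgn}\,r$ and integrating therefore maps $\rho$ to $v\,\mathrm{diag}(\rho_{++},-\rho_{--})$, with $v=\mathrm{erf}(1/\sqrt2)$. This operator has $z$ component $v$ whatever $\rho$ is. It follows that

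$$
\langle Y\rangle=v^2\cos k\varphi \tag{15}
$$

conditionally on any past. Successive trials are thus independent coin tosses, and no reset is needed.

For $T\ge4$ we run $N=\lfloor T/4\rfloor$ trials and form an estimate $\hat k\in[\frac12,\frac32]$. We fill the remaining time with cycles of period $p\in[\frac12,1]$, dividing every command by $\hat k$. Equation (12) gives

$$
\epsilon(k)\le2e^{-T/44}+C\langle(\hat k-k)^4\rangle . \tag{16}
$$

Outcomes with $|k/\hat k-1|>\frac12$ are covered by enlarging $C$.

#### 4.1.1. Bounded strength

Take $\varphi=\pi/2$ in every trial. On $[\frac12,\frac32]$ the function $\cos(k\pi/2)$ has a Lipschitz inverse. Let $\hat k$ be the point of this interval that best fits the sample mean of $Y$. Then $\langle(\hat k-k)^4\rangle\le C/N^2$, and so $\epsilon\le C/T^2$.

We use this protocol when $T>\Delta^{-2}$. When $88\ln(1/\Delta)\le T\le\Delta^{-2}$ we omit the trials, and Eq. (12) gives $\epsilon\le C\Delta^4$. In both cases the strength is at most a numerical constant $K_0$. Hence

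$$
\mathcal E_K\le C\,(\Delta^{-2}+T)^{-2}\qquad\text{for }K\ge K_0,\quad T\ge88\ln(1/\Delta). \tag{17}
$$

#### 4.1.2. Unbounded strength

Long rotations allow exponentially accurate estimates, as is familiar from frequency estimation [14]. Draw each $\varphi$ independently and uniformly from $[0,L]$, where $L\ge10$ is an integer. By Eq. (15), the sample mean of $Y\cos k'\varphi$ has expectation

$$
\tfrac12v^2\left[\,\mathrm{sinc}\,L(k'-k)+\mathrm{sinc}\,L(k'+k)\,\right],
$$

where $\mathrm{sinc}\,w=(\sin w)/w$. Let $\hat k$ maximize this sample mean over a grid of spacing $1/L$ in $[\frac12,\frac32]$.

The bracket is at least $0.85$ at the grid point nearest to $k$, and at most $0.2$ wherever $|k'-k|\ge10/L$. By Hoeffding's inequality, $|\hat k-k|<10/L$ except with probability at most $CLe^{-cN}$. Taking $L$ of order $e^{cN/2}$ in Eq. (16) gives

$$
\mathcal E\le Ce^{-cT}. \tag{18}
$$

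### 4.2. Waiting for a favourable record

We now start from the $+z$ eigenstate and make no attempt to estimate $k$. The task is the last step of the benchmark with one conditional pulse, namely a rotation by $\pi/2$.

Apply only pulses that are multiples of $2\pi$. The nominal state then stays at the pole, where it feels no backaction. The true state has a tilt $\zeta=\theta+\phi-\pi/2$, which a pulse $\varphi$ changes by $-\delta\varphi$. The controller tracks the sensitivity $s$, which starts at zero and which a pulse changes by $-\varphi$. Between pulses,

$$
d\zeta=-\sin\zeta\,dR+\tfrac14\sin2\zeta\,dt,\qquad ds=-s\,dR+\tfrac12s\,dt .
$$

The remainder $\xi=\zeta-\delta s$ is unaffected by pulses, and both coefficients in its equation are bounded by $|\xi|+|\delta s|^3$. The actual drift of $R$ is at most one in modulus. For a stopping time $\tau$ at most one unit after the first pulse, Gronwall's inequality therefore gives

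$$
\langle\xi(\tau)^2\rangle\le C\delta^6\Big\langle\int_0^\tau s^6\,dt\Big\rangle . \tag{19}
$$

Suppose that $s$ reaches the lattice $\mathbb L=\pi/2+2\pi\mathbb Z$. The pulse $\varphi=s$ then sends $\theta$ to $\pi/2+\zeta-ks\equiv\xi$ modulo $2\pi$. We call this pulse the *exit*. It produces the target up to the third-order remainder, but at a random time, and the state must then be held until $T$. So we want to exit late. A large $s$ diffuses quickly and finds the lattice at short notice, but it is costly in Eq. (19).

We balance these effects as follows. Let $T\ge1$, and do nothing until $T-\frac13$. Divide the remaining time into stages $i=1,2,\dots$ of duration $4^{-i}$. Let $I$ be the least positive integer with $2^{-I}\le\Delta^{2/5}$, and let $\lambda_i$ be the least point of $\mathbb L$ with $\lambda_i\ge10\cdot2^i$. Stage $i$ consists of these steps.

1. Apply a pulse in $2\pi\mathbb Z$ that puts $s$ in $[\lambda_i,\lambda_i+2\pi)$. Wait until $s\in\mathbb L$ or the stage ends.
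2. If $s$ reaches $\mathbb L$ and $i<I$, apply the pulse that sets $s=\pi/2$, and wait for the end of the stage.
3. If $s$ reaches $\mathbb L$ and $i\ge I$, exit. Fill all the time remaining until $T$ with a single cycle of Sec. 3.1, using the smallest root.

To analyse this protocol, let $F$ be the $2\pi$-periodic function equal to $(s-\lambda)(\lambda+2\pi-s)$ on $[\lambda,\lambda+2\pi]$ for each $\lambda\in\mathbb L$. It satisfies $0\le F\le\pi^2$ and $|F'|\le2\pi$, and the pulses in steps 1 and 2 leave it unchanged. Let $F_i$ be the mean of $F(s)$ at the start of stage $i$, counting paths that have already exited as zero.

During step 1 we have $s\ge20>6\pi$, so the drift of $F(s)$ is at most

$$
-s^2+3\pi s\le-\tfrac12\lambda_i^2\le-\frac{\lambda_i^2}{2\pi^2}F . \tag{20}
$$

By optional stopping, the mean time spent in step 1 is at most $2F_i/\lambda_i^2$. This step therefore contributes at most $C\,16^iF_i$ to $\langle\int s^6dt\rangle$. The waits in step 2 start from $s=\pi/2$ and contribute at most $C$ in total.

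By the last inequality in Eq. (20), paths that fail to reach $\mathbb L$ in stage $i$ contribute at most $e^{-50/\pi^2}F_i\le F_i/32$ to $F_{i+1}$. Paths that enter step 2 contribute at most $C2^{-i}$, since they diffuse from $\pi/2$ for a time at most $4^{-i}$. By induction,

$$
F_i\le C\,2^{-i}\quad(i\le I),\qquad F_i\le C\,2^{-I}\,32^{I-i}\quad(i>I).
$$

For $i\ge I$, the probability of completing stage $i$ without an exit is at most $4^i\cdot2F_i/\lambda_i^2$, which tends to zero. So the exit time $\tau$ is almost surely less than $T$, and only finitely many pulses are used. Summing over stages gives $\langle\int_0^\tau s^6dt\rangle\le C\,8^I$.

The final cycle lasts at most $\frac43\,4^{-I}$. Equations (12) and (19) now give

$$
\epsilon(k)\le C\left(\Delta^6\,8^I+\Delta^4\,4^{-I}\right)\le C\Delta^{24/5}. \tag{21}
$$

Thus timing the exit to within $t=4^{-I}$ of the deadline costs $\Delta^6t^{-3/2}$, while holding the state afterwards costs $\Delta^4t$. The two costs balance at $t=\Delta^{4/5}$.

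The $-z$ eigenstate is handled by the symmetry $(\theta,R,\phi)\to-(\theta,R,\phi)$. From the maximally mixed state we first measure for a time $T-1$ and guess the eigenstate from the sign of $R$. The guess fails with probability at most $e^{-(T-1)/2}$, which adds $Ce^{-T/2}$ to Eq. (21).

## 5. Limits on state preparation

We now show that the orders in Eqs. (17) and (21) are optimal, the latter at fixed $T$. As in Le Cam's method in statistics [15], we compare a few nearby hypotheses that the controller cannot reliably tell apart. This alone is not enough, because a protocol might work for all of them at once. We must also show that the backaction prevents this.

Fix a protocol, a pure initial state, a time $T\ge1$ and an integer $n\ge2/\Delta$. Consider the four gains

$$
k_j=1+j/n,\qquad j=-1,0,1,2 .
$$

Let $\theta_j$ and $\mathcal N_j$ solve Eq. (3) for these gains, all with the same record, and put $D=\sum_j(1-\cos\theta_j)$. We will bound $\sum_j\epsilon(k_j)$ from below, uniformly in the initial state. By linearity the bounds then hold for mixed initial states too.

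### 5.1. Angles that feedback cannot move

Define

$$
\beta=\theta_1-\theta_0,\qquad u=\theta_0-n\beta,\qquad q_i=\theta_{i+1}-2\theta_i+\theta_{i-1}\quad(i=0,1).
$$

The command $\phi$ cancels from $u$, $q_0$ and $q_1$. Each of these three is therefore a continuous process of the form $dw=\sigma_w\,dR+m_w\,dt$. The coefficients $\sigma_w$ and $m_w$ are the corresponding linear combinations of $\cos\theta_j$ and $-\frac14\sin2\theta_j$.

Write $\|w\|$ for the distance from $w$ to $2\pi\mathbb Z$, so that $\|w\|^2$ is comparable to $1-\cos w$. Since the combinations have integer coefficients,

$$
\|q_i\|^2\le CD,\qquad \|u\|^2\le Cn^2D . \tag{22}
$$

In this subsection $\tilde{\mathsf E}$ denotes the average over any distribution under which $R$ is a Wiener process plus an adapted drift $\bar z$ with $|\bar z|\le1$. It may be conditioned on the past up to any time $t_0\le T-1$. We also set

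$$
h=|\sin(\beta/2)|,\qquad g_i=h^2|\cos\theta_i|,\qquad g=g_0+g_1 .
$$

#### 5.1.1. The second differences

We have $\theta_{-1}=\theta_0-\beta+q_0$ and $\theta_2=\theta_1+\beta+q_1$. Hence

$$
\sigma_{q_i}=-4h^2\cos\theta_i+O(\|q_i\|),\qquad m_{q_i}=\sin^2\!\beta\,\sin2\theta_i+O(\|q_i\|),
$$

with numerical implied constants. Both coefficients are $O(g_i+\|q_i\|)$, and $|\sigma_{q_i}|\le4$. The drift of $1-\cos q_i$ is therefore

$$
\tfrac12\sigma_{q_i}^2\cos q_i+(m_{q_i}+\bar z\sigma_{q_i})\sin q_i\ \ge\ 4g_i^2-C\|q_i\|^2-Cg_i\|q_i\|\ \ge\ 2g_i^2-C(1-\cos q_i).
$$

Sum over $i$, multiply by the integrating factor $e^{C(t-T)}$, and use Eq. (22) at time $T$. This gives

$$
\tilde{\mathsf E}\int_{T-1}^Tg^2\,dt\le C\,\tilde{\mathsf E}D(T). \tag{23}
$$

An accurate protocol must therefore keep $g$ small, in mean square, over the last unit of time.

#### 5.1.2. The remaining angle

When $g$ is small and $u$ is near its target value, the noise in $u$ cannot vanish:

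$$
|\sigma_u|+26\,n^2g\ge\tfrac14\qquad\text{whenever }\|u\|\le\tfrac1{20}. \tag{24}
$$

To see this, write $\sigma_u=(1+2nh^2)\cos\theta_0+n\sin\beta\sin\theta_0$ and consider two cases.

- If $n|\sin\beta|\le\frac12$, then $\beta$ is within $\pi/(4n)$ of $\pi\mathbb Z$. So $\theta_0=u+n\beta$ is within $\frac\pi4+\frac1{20}$ of $\pi\mathbb Z$, and $|\sigma_u|\ge|\cos\theta_0|-\frac12|\sin\theta_0|>\frac14$.
- If $n|\sin\beta|>\frac12$, then $nh>\frac14$ and so $|\cos\theta_0|\le16n^2g$. Using $|\sin\theta_0|\ge1-|\cos\theta_0|$ we get $|\sigma_u|\ge\frac12-\frac32|\cos\theta_0|-2ng\ge\frac12-26n^2g$.

A protocol can respond, as in Sec. 4.2, by making $u$ diffuse rapidly until it returns to $2\pi\mathbb Z$. To control this we introduce

$$
\omega=n\left(|\cos\theta_1-\cos\theta_0|+|\sin\beta|\right),
$$

for which $|\sigma_u|,|m_u|\le1+\omega$. Each of the two terms in the bracket is at most $2h$, and each is also at most $|\cos\theta_0|+|\cos\theta_1|$. Thus

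$$
\omega\le4nh,\qquad \omega^3\le32\,n^3g . \tag{25}
$$

For $0<\ell\le1/100$, consider the test function

$$
f(u)=\varrho-\ell,\qquad \varrho=\sqrt{\ell^2+\sin^2(u/2)} .
$$

It satisfies $0\le f\le1$, $|f'|\le\frac12$, and

$$
\frac{\sin^2(u/2)}{2\varrho}\le f\le\frac{\sin^2(u/2)}{2\ell},\qquad
f''=\frac{\ell^2\cos^2(u/2)}{4\varrho^3}-\frac{\sin^2(u/2)}{4\varrho}\ge\frac c\ell\,\mathbf 1_B-\frac f2 .
$$

Here $B$ is the set where $|\sin(u/2)|\le\ell$. The drift of $f(u)$ is therefore at least

$$
\frac c\ell\,\sigma_u^2\,\mathbf 1_B-\tfrac14f\,(1+\omega)^2-(1+\omega).
$$

On $B$ we have $\|u\|\le\pi\ell<\frac1{20}$, so Eq. (24) gives $\sigma_u^2\ge c-Cn^4g^2$. Off $B$ we have $f\ge\ell/3$, so $\mathbf 1_B\ge1-3f/\ell$ everywhere. For $X=1+\omega$ we also use the elementary bounds $X^2\le\ell^{-2}+\ell^4X^6$ and $X\le\ell^{-4/5}+\ell^4X^6$. It follows that for all $\ell\le\ell_0$, where $\ell_0$ is a numerical constant, the drift of $f(u)$ is at least

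$$
\frac c\ell-\frac{C}{\ell^2}f-\frac{Cn^4}{\ell}g^2-C\ell^4\omega^6 .
$$

Multiply by $e^{C(t-T)/\ell^2}$ and integrate over $[T-\ell^2,T]$, where this factor lies between two positive constants. We obtain

$$
\tilde{\mathsf E}f(u(T))\ge c\ell-\frac{Cn^4}\ell\,\tilde{\mathsf E}\int_{T-\ell^2}^Tg^2dt-C\ell^4\,\tilde{\mathsf E}\int_{T-\ell^2}^T\omega^6dt .
$$

By Eq. (22) the left side is at most $Cn^2\,\tilde{\mathsf E}D(T)/\ell$. Combining this with Eq. (23) gives our basic inequality,

$$
n^4\,\tilde{\mathsf E}D(T)\ \ge\ c\,\ell^2-C\ell^5\,\tilde{\mathsf E}\int_{T-\ell^2}^T\omega^6\,dt\qquad(0<\ell\le\ell_0). \tag{26}
$$

### 5.2. Unbounded strength

By Eqs. (23) and (25), the mean of the integral in Eq. (26) is at most $Cn^6\,\tilde{\mathsf E}D(T)$. Choose $\ell=\ell_0n^{-2/5}$ and move that term to the left. For every protocol we find

$$
\tilde{\mathsf E}D(T)\ge c\,n^{-24/5}. \tag{27}
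$$

It remains to account for the four gains giving different distributions of the record. For $r>0$ put

$$
\Lambda=\Big(\sum_j\mathcal N_j^{-r}\Big)^{-1/r},\qquad 4^{-1/r}\min_j\mathcal N_j\le\Lambda\le\min_j\mathcal N_j .
$$

Let a bar denote the average over $j$ with weights proportional to $\mathcal N_j^{-r}$, and write $z_j=\sin\theta_j$. Equation (3) gives

$$
d\Lambda=\Lambda\left[\bar z\,dR-\tfrac{1+r}2\left(\overline{z^2}-\bar z^2\right)dt\right].
$$

The variance in this expression is at most one. Let $\tilde{\mathsf E}$ now refer to the distribution in which $R$ has this drift $\bar z$ after time $t_0$, conditioned on the past at $t_0$. Equation (4) and Girsanov's theorem give

$$
\sum_j\epsilon(k_j)\ge\mathsf E_Q[\Lambda(T)D(T)]\ge e^{-(1+r)(T-t_0)/2}\ \mathsf E_Q\big[\Lambda(t_0)\,\tilde{\mathsf E}D(T)\big]. \tag{28}
$$

Take $t_0=0$, $r=2/\sqrt T$ and $n=\lceil2/\Delta\rceil$, so that $\Lambda(0)=2^{-\sqrt T}$. Inserting Eq. (27), and recalling the upper bounds of Sec. 4, we arrive at the following.

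**Result 2.** *Let $T\ge1$ and $0<\Delta\le1/2$. For every initial state in the $xz$ plane,*

$$
c\,\Delta^{24/5}\,e^{-T/2-2\sqrt T}\ \le\ \mathcal E\ \le\ Ce^{-cT}. \tag{29}
$$

*If the initial state is a $z$ eigenstate, then also $\mathcal E\le C\Delta^{24/5}$, so at fixed $T$ the optimal error is of order exactly $\Delta^{24/5}$. If it is maximally mixed, then $\mathcal E\le C(\Delta^{24/5}+e^{-T/2})$.*

### 5.3. Bounded strength

Now suppose that the strength is at most $K$. We first show that nearby gains give nearby states and are slow to distinguish. Following a standard approach to estimation from continuous records [16], we track the overlap of two solutions of Eq. (2).

Let $\psi$ and $\psi'$ correspond to gains that differ by $\kappa$, and let $\psi\wedge\psi'$ be the determinant of this pair of real vectors. Over a time interval of length $t'\le1$ they are multiplied by real matrices $M$ and $M'$. Conditionally on the past,

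$$
\mathsf E_Q[M^{\mathsf T}M]=\mathbb 1,\qquad \det M=e^{-t'/2},\qquad \mathsf E_Q|M-M'|^2\le C_K\kappa^2 , \tag{30}
$$

where $|\cdot|$ is the operator norm. The first two relations follow from Eq. (2) by Itô's formula, and hold for $M'$ as well.

For the third relation, restart Eq. (2) at the beginning of the interval. The rotations and the coefficients for the two gains then differ by at most $C\kappa$ times the modulus of the increment of $\phi$. This increment and the propagators have fourth moments at most $C_K$. The Cauchy–Schwarz and Gronwall inequalities give the stated bound.

Split $[0,t]$ into unit intervals, preceded by one shorter interval that contains any initial pulse. On each interval,

$$
M\psi\wedge M'\psi'=(\det M)\,\psi\wedge\psi'+M\psi\wedge(M'-M)\psi' .
$$

Since $\mathsf E_Q[|\psi||\psi'|]\le1$, the last term has mean modulus at most $C_K\kappa$. Summing a geometric series gives, at all times,

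$$
\mathsf E_Q|\psi\wedge\psi'|\le C_K\kappa . \tag{31}
$$

Next consider the conditional mean of $M^{\mathsf T}M'$. By Eq. (30), its symmetric part is

$$
\mathbb 1-\tfrac12\,\mathsf E_Q\big[(M-M')^{\mathsf T}(M-M')\big],
$$

which is within $C_K\kappa^2$ of the identity. Its antisymmetric part has norm at most $C_K\kappa$, and in two dimensions it contributes a multiple of $\psi\wedge\psi'$ to the overlap. By Eq. (31), $\mathsf E_Q[\psi\cdot\psi']$ therefore changes by at most $C_K\kappa^2$ per interval. Hence

$$
\mathsf E_Q|\psi(t)-\psi'(t)|^2\le C_K\kappa^2(1+t). \tag{32}
$$

We apply these estimates to the four gains at time $t_0=T-1$. Let $\mathsf P_0$ be the actual distribution for $k_0=1$, and define the event

$$
\mathcal A=\Big\{\min_j\mathcal N_j\ge\mathcal N_0/4\ \text{ and }\ nh\le H\Big\}.
$$

If $\mathcal N_j<\mathcal N_0/4$, then $|\psi_j-\psi_0|^2\ge\mathcal N_0/4$. If $\mathcal N_1\ge\mathcal N_0/4$ and $nh>H$, then $|\psi_0\wedge\psi_1|=h\sqrt{\mathcal N_0\mathcal N_1}\ge\mathcal N_0H/(2n)$. Equations (31) and (32) thus give

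$$
1-\mathsf P_0(\mathcal A)\le C_K\left(T/n^2+1/H\right).
$$

Choose $H$ large, depending only on $K$, and let $n=\lceil\max(2/\Delta,\sqrt{HT})\rceil$. Then $\mathsf P_0(\mathcal A)\ge\frac12$. With $r=1$ this implies $\mathsf E_Q[\Lambda(t_0)\mathbf 1_{\mathcal A}]\ge1/32$.

On $\mathcal A$ we may shift $\beta$ by a multiple of $2\pi$ so that $n|\beta(t_0)|\le\pi H$. By Eq. (3), the coefficients of $dR$ and $dt$ in $d(n\beta+\phi)$ are bounded by $n|\beta|$. Over the last unit of time, the increments of $\phi$ have sixth moments at most $C_K$ under $\tilde{\mathsf E}$. The Burkholder–Davis–Gundy and Gronwall inequalities then give $\tilde{\mathsf E}(n\beta)^6\le C_K$ throughout that time.

By Eq. (25) it follows that $\tilde{\mathsf E}\,\omega^6\le C_K$ on $\mathcal A$. Equation (26) now reads

$$
n^4\,\tilde{\mathsf E}D(T)\ge\ell^2\,(c-C_K\ell^5).
$$

For a small $\ell$ depending only on $K$, the right side is a positive constant $c_K$. Equation (28) then gives $\sum_j\epsilon(k_j)\ge c_Kn^{-4}$. Since $n^2\le C_K(\Delta^{-2}+T)$, this matches Eq. (17).

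**Result 3.** *There is a numerical constant $K_0$ such that, for $K\ge K_0$, $0<\Delta\le1/2$, $T\ge88\ln(1/\Delta)$ and every initial state in the $xz$ plane,*

$$
\frac{c_K}{(\Delta^{-2}+T)^2}\ \le\ \mathcal E_K\ \le\ \frac{C}{(\Delta^{-2}+T)^2}. \tag{33}
$$

*The lower bound holds for every finite $K$ and every $T\ge1$.*

## 6. Comparison of protocols

Table 1 collects the results, with $\gamma$ restored.

| Protocols | Regime | Worst-case error |
|---|---|---|
| One conditional pulse [4] | $T\to\infty$, small $\Delta$ | $\approx\pi^2\Delta^2/8$ |
| Constant feedback [4] | $T\to\infty$, small $\Delta$ | $\approx\Delta^2/2$ |
| Short cycles, smallest root | $T\to\infty$, small $\Delta$ | $\approx7.7\,\Delta^4$ |
| Best of strength at most $K$ | fixed $K\ge K_0$, $\gamma T\ge44\ln(1/\Delta)$ | $\asymp(\Delta^{-2}+\gamma T)^{-2}$ |
| Best of any strength | $z$ eigenstate, fixed $\gamma T\ge\frac12$ | $\asymp\Delta^{24/5}$ |
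| Best of any strength | fixed $\Delta>0$, $T\to\infty$ | between $e^{-(1+o(1))\gamma T}$ and $Ce^{-c\gamma T}$ |

*Table 1. The error $1-\langle x(T)\rangle$ in the worst case over $|\delta|\le\Delta\le\frac12$. The symbol $\asymp$ denotes matching upper and lower bounds, with constants that may depend on the quantities held fixed.*

The third and fourth rows show that Markovian feedback is hard to beat. For $44\ln(1/\Delta)\le\gamma T\le\Delta^{-2}$, cycles of period between $\frac12$ and $1$ come within a constant factor of every protocol of a given bounded strength, however elaborate its signal processing. At later times, calibrating first and cycling afterwards is optimal in the same sense. The error then falls as $T^{-2}$, the square of the order of the estimator's variance.

The fifth row shows that fourth order is a consequence of bounded strength. Large pulses triggered by the record raise the order to $24/5$, and nothing raises it further at fixed $T$.

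The last row shows that the factor-of-two speed-up depends on the order of limits. By Result 1, any speed-up below two is available for target errors well above $C_S\Delta^4$. If $\Delta$ is fixed and the target error tends to zero, the speed-up over a perfectly calibrated protocol with one conditional pulse is at most one. This parallels the effect of detection loss found in Ref. [7], although here no part of the record is lost and only one constant is unknown.

## 7. Discussion

The $\delta^2$ floor of RSP can be lowered without a second control and without learning $\delta$. It is enough to store the state at an angle where the error in the backaction matches the error in the feedback. The remaining limits arise because some combinations of the states belonging to different gains are disturbed by the measurement and cannot be moved by any rotation.

Two assumptions are essential to the lower bounds. The first is the single control axis: with a second axis sharing the same calibration, composite pulses correct each rotation to any order [11]. The second is that the measurement stays on until the deadline. If it could be switched off at the exit, the protocol of Sec. 4.2 with $I=1$ would need no final cycle and would have error $O(\Delta^6)$. The upper bounds, for their part, assume instantaneous pulses, unit efficiency and no delay. We have not analysed miscalibration in combination with those other imperfections.

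We have not determined the best constants, or the joint dependence of $\mathcal E$ on $\Delta$ and $T$ for unbounded strength. In particular, Eq. (29) places the optimal decay rate between a positive multiple of $\gamma$ and $\gamma$ itself. Finding its value would require knowing how quickly a monitored qubit with one control can reveal the gain of that control.

## References

[1] H. M. Wiseman and G. J. Milburn, *Quantum Measurement and Control* (Cambridge University Press, 2010).

[2] K. Jacobs, How to project qubits faster using quantum feedback, Phys. Rev. A **67**, 030301(R) (2003).

[3] H. M. Wiseman and L. Bouten, Optimality of feedback control strategies for qubit purification, Quantum Inf. Process. **7**, 71 (2008).

[4] J. Combes and H. M. Wiseman, Quantum feedback for rapid state preparation in the presence of control imperfections, J. Phys. B **44**, 154008 (2011); arXiv:1102.5713.

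[5] H. Li, A. Shabani, M. Sarovar and K. B. Whaley, Optimality of qubit purification protocols in the presence of imperfections, Phys. Rev. A **87**, 032334 (2013).

[6] Y. Jiang, X. Wang, L. Martin and K. B. Whaley, Optimality of feedback control for qubit purification under inefficient measurement, Phys. Rev. A **102**, 022612 (2020).

[7] J. Liu, Z. Wang, F. Li and D. Ma, Efficiency-induced freezing in quantum-state purification, arXiv:2607.07434 (2026).

[8] W. Liang, N. H. Amini and P. Mason, Robust feedback stabilization of $N$-level quantum spin systems, SIAM J. Control Optim. **59**, 669 (2021).

[9] A. B. Magann, N. E. Miller, R. Blume-Kohout, P. Maunz and K. C. Young, Fast-feedback protocols for calibration and drift control in quantum computers, arXiv:2512.07815 (2025).

[10] S. Wimperis, Broadband, narrowband, and passband composite pulses for use in advanced NMR experiments, J. Magn. Reson. A **109**, 221 (1994).

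[11] K. R. Brown, A. W. Harrow and I. L. Chuang, Arbitrarily accurate composite pulse sequences, Phys. Rev. A **70**, 052318 (2004).

[12] T. L. Patti, A. Chantasri, L. P. García-Pintos, A. N. Jordan and J. Dressel, Linear feedback stabilization of a dispersively monitored qubit, Phys. Rev. A **96**, 022311 (2017).

[13] J. Wang and H. M. Wiseman, Feedback-stabilization of an arbitrary pure state of a two-level atom, Phys. Rev. A **64**, 063810 (2001).

[14] A. Sergeevich, A. Chandran, J. Combes, S. D. Bartlett and H. M. Wiseman, Characterization of a qubit Hamiltonian using adaptive measurements in a fixed basis, Phys. Rev. A **84**, 052315 (2011).

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009), Chapter 2.

[16] S. Gammelmark and K. Mølmer, Fisher information and the quantum Cramér–Rao sensitivity limit of continuous measurements, Phys. Rev. Lett. **112**, 170401 (2014).
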